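# Link Prediction with Latent Factors and Ad-hoc Links: the Optimal Polynomial-Time Error at High Rank, under the Noisy XOR Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic network models whose logit matrix is an intercept, plus a symmetric matrix $L$ of rank at most $n^\kappa$ with $\kappa<1$, plus ad-hoc effects on a fraction $\varepsilon\le1/2$ of the pairs. Suppose the link probabilities take two values, and the entries of $L$ are at most $R$ times half the gap between the two logits. The minimax error in classifying a held-out pair is then asymptotically $\varepsilon$, whatever $R$ is. We give a polynomial-time predictor with error $\min\{1/2,\varepsilon(1+R)/2\}$. Under the noisy $k$-XOR conjecture, we prove that this value, including the constant, is optimal in polynomial time as $\kappa\to1$. For general link probabilities and latent logits bounded by $M$, the corresponding mean squared errors have orders $\varepsilon$ and $\min\{1,\varepsilon M\}$. These lower bounds allow $L$ to be indefinite. For binary topics with positive weights and no entrywise bound, subexponential hardness of learning parity with noise implies that $n^{o(1)}$ topics and a vanishing fraction of ad-hoc pairs already rule out efficient consistent estimation.

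## 1 Introduction

Let $X$ be the adjacency matrix of an undirected network on $n$ papers, and let $\sigma(t)=e^t/(1+e^t)$. Suh, Huo, Heim and Seversky [1] take the edges to be independent, with

$$
P_{ij}:=\mathbb P(X_{ij}=1)=\sigma(\alpha+L_{ij}+S_{ij}),\qquad L=F^TDF. \tag{1}
$$

Here $F\in\{0,1\}^{K\times n}$ records the topics of each paper, the diagonal matrix $D$ holds positive topic weights, and the sparse matrix $S$ accounts for ad-hoc links. They relax $L$ to a low-rank matrix and fit the model by a convex program.

Their error bound requires the entries of $L$ to be small. This *spikiness* condition comes from Agarwal, Negahban and Wainwright [2], where it serves to tell $L$ apart from $S$. If the aim is to predict links or to estimate $P$, the two matrices need not be told apart, so one might expect the condition to be dispensable. We show that it is dispensable for unrestricted procedures. For polynomial-time procedures at high rank, it determines the error.

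Our most precise result concerns networks with two link probabilities, whose logits are $\alpha\pm\beta$. Let $|L_{ij}|\le R\beta$, and let a fraction $\varepsilon\le 1/2$ of the pairs be ad hoc. As the rank exponent tends to one, the best error in classifying a held-out pair is

$$
\varepsilon\quad\text{with unlimited computation},\qquad
\min\Big\{\frac12,\ \frac{\varepsilon(1+R)}2\Big\}\quad\text{in polynomial time}. \tag{2}
$$

The polynomial-time lower bound assumes the noisy $k$-XOR conjecture and allows topic weights of both signs, as in Hoff's eigenmodel [3]. In this setting, efficient prediction becomes no better than guessing exactly at $\varepsilon=1/(1+R)$.

The results relate to earlier work as follows.

1. Entrywise bounds are standard in noisy matrix decomposition [2, 4] and in logistic low-rank models [5, 6]. The lower bounds in those papers are information-theoretic. Planted clique has been used to give computational lower bounds for exact decomposition [7] and for sparse link prediction with covariates [8]. These do not identify the polynomial-time error as a function of spikiness.

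2. For linear classifiers, Ben-David, Loker, Srebro and Sridharan [9] obtained an expression of the form (2) as a limit on convex surrogate losses. Our lower bound applies to every efficient procedure.

3. The closest reduction is Daniely's [10], from $k$-XOR to agnostic learning of halfspaces. It replaces parity by a low-degree polynomial that is correct on the central Hamming weights. Alman and Williams [11] use the same interpolation to show that Hadamard matrices are not rigid. We follow this strategy, but an exact constant needs a different polynomial. Ours has degree below $k/2$ and the smallest possible sup norm for its error rate. For $k=3$ it is the identity behind Feige's 3XOR principle [12], a principle also used in [13]. The general case draws on Hadamard predicates [14] and on Razborov's random parity checks [15].

Section 2 defines the model classes, and Section 3 the estimators. Section 4 states the assumptions and the theorems. Section 5 gives the efficient predictor, and Section 6 lists open questions. All proofs are in the Appendix.

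## 2 Model Formulation

All parameter matrices are symmetric. We write $\operatorname{avg}$ for the average over pairs $i<j$, and $\|\cdot\|_\infty$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{op}$ for the entrywise maximum, Frobenius, nuclear and operator norms. The letter $C$ denotes absolute constants. The matrix $S$ is *$\varepsilon$-sparse* if $S_{ij}\ne0$ for at most $\varepsilon\binom n2$ pairs. Its entries may have either sign. Put $\Theta=\alpha\mathbf 1\mathbf 1^T+L$.

We use three classes of networks with $P_{ij}=\sigma(\Theta_{ij}+S_{ij})$ and $\varepsilon$-sparse $S$.

- **The general class $\mathcal C(K,M,\varepsilon)$.** Here $\operatorname{rank}L\le K$ and $\|\Theta\|_\infty\le M$.
- **The two-level class $\mathcal T(K,R,\varepsilon)$.** Fix known constants $\alpha\in\mathbb R$ and $\beta>0$, and put $p_\pm=\sigma(\alpha\pm\beta)$. We require $\operatorname{rank}L\le K$, $\|L\|_\infty\le R\beta$, and
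$$L_{ij}+S_{ij}=\beta G_{ij},\qquad G_{ij}\in\{\pm1\}\quad(i\ne j).$$
So related pairs ($G_{ij}=1$) link with probability $p_+$, and unrelated pairs with probability $p_-$.
- **The binary class $\mathcal B(K,\varepsilon)$.** This is model (1) with at most $K$ binary topics, positive weights and no entrywise bound.

An *estimator* sees all of $X$. Its risk is
$$\operatorname{Risk}=\operatorname{avg}\mathbb E(\widehat P_{ij}-P_{ij})^2.$$
A *link predictor* receives a pair $ij$ and the network $X_{-ij}$ with that pair hidden, and returns a sign $\widehat G_{ij}$. Its error is
$$\operatorname{Err}=\operatorname{avg}\mathbb P(\widehat G_{ij}\ne G_{ij}).$$
Both may be randomized. *Efficient* means running in time polynomial in $n$.

For fixed $R,\varepsilon$ and $\kappa\in(0,1)$, define
$$
\operatorname{Err}^{\rm all}(\kappa)=\inf_{\text{predictors}}\ \limsup_{n\to\infty}\ \sup_{\mathcal T(n^\kappa,R,\varepsilon)}\operatorname{Err}.
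$$
Let $\operatorname{Err}^{\rm poly}(\kappa)$ be the same infimum over efficient predictors. Define $\operatorname{Risk}^{\rm all}(\kappa)$ and $\operatorname{Risk}^{\rm poly}(\kappa)$ likewise over $\mathcal C(n^\kappa,M,\varepsilon)$. All four are nondecreasing in $\kappa$.

## 3 Estimation

For the general class we use the nuclear-norm constrained likelihood estimator, as in [5]:

$$
\widehat\Theta\in\operatorname*{arg\,min}_{Z=Z^T,\ \|Z\|_*\le Mn\sqrt{K+1}}\ \sum_{i\ne j}\big\{\log(1+e^{Z_{ij}})-X_{ij}Z_{ij}\big\},\qquad \widehat P=\sigma(\widehat\Theta). \tag{3}
$$

This is a constrained form of the program in [1], without the sparse variable or the semidefinite constraint.

As a benchmark, consider the rule

$$
\widehat P_{ij}=\tfrac14+\tfrac12X_{ij}, \tag{4}
$$

which ignores the model. Its mean squared error is $P_{ij}(1-P_{ij})/4+(1/4-P_{ij}/2)^2=1/16$ for every $P_{ij}$.

For the two-level class we would like to minimize the hinge loss

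$$
H(Z)=\sum_{i\ne j}(1-G_{ij}Z_{ij})_+\quad\text{over}\quad
\mathcal Z=\{Z=Z^T:\ \|Z\|_\infty\le R,\ \|Z\|_*\le Rn\sqrt K\}, \tag{5}
$$

as in max-margin matrix factorization [16]. The signs $G_{ij}$ are not observed. However, with $\Delta=p_+-p_-$, the variables
$$Y_{ij}=(2X_{ij}-p_+-p_-)/\Delta$$
satisfy $\mathbb EY_{ij}=G_{ij}$ and $|Y_{ij}|\le2/\Delta$. Section 5 uses them to estimate subgradients of $H$.

## 4 Error bounds

The lower bounds use the following testing problem. Let $a_1,\dots,a_n\in\mathbb F_2^N$ be independent draws from a given law, and let $\eta\in(0,1/2)$. One observes $(a_i,b_i)_{i\le n}$.

- Under the null, the $b_i$ are independent fair bits.
- Under the alternative, $b_i=a_i\cdot s+\zeta_i$, where $s$ is uniform on $\mathbb F_2^N$ and the $\zeta_i$ are independent Bernoulli$(\eta)$.

Call the problem *hard* if, for every constant $\eta$ and every family of randomized circuits of size polynomial in $n$, the difference between the two acceptance probabilities tends to zero.

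**Assumption 4.1 (Noisy $k$-XOR).** For all constants $k\ge3$ and $\gamma>2/k$, the problem is hard when $N=\lceil n^\gamma\rceil$ and the $a_i$ are uniform among vectors with exactly $k$ ones.

This is the usual conjecture that about $N^{k/2}$ noisy equations are needed. See [10, 17, 18] for versions of it, and [19] for sum-of-squares evidence.

**Assumption 4.2 (Learning parity with noise in dimension $d(n)$).** The problem is hard when $N=d(n)$ and the $a_i$ are uniform on $\mathbb F_2^{d(n)}$.

The algorithm of [20] takes time $2^{O(d/\log d)}$. Assumption 4.2 is therefore plausible for $d=\lceil(\log n)^{1+\nu}\rceil$ with any $\nu>0$.

**Theorem 4.3 (Link prediction).** Fix $\alpha$, $\beta>0$, $R\ge1$ and $\varepsilon\in(0,1/2]$. Put $E^*=\min\{1/2,\ \varepsilon(1+R)/2\}$.

(a) For every $\kappa\in(0,1)$, we have $\operatorname{Err}^{\rm all}(\kappa)=\varepsilon$ and $\operatorname{Err}^{\rm poly}(\kappa)\le E^*$.

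(b) Under Assumption 4.1,
$$\lim_{\kappa\uparrow1}\operatorname{Err}^{\rm poly}(\kappa)=E^*.$$
If moreover $R=2^m-1$ for an integer $m\ge2$, then $\operatorname{Err}^{\rm poly}(\kappa)=E^*$ for every $\kappa\in(1-1/R,1)$.

(c) Under Assumption 4.1, $\operatorname{Err}^{\rm poly}(\kappa)\ge\min\{1/2,\ \varepsilon R^{\kappa/4}/16\}$ for every $\kappa\in(0,1)$.

(d) If $\kappa\le1/(4R)$, then $\operatorname{Err}^{\rm poly}(\kappa)=\varepsilon$.

For example, take $R=3$ and any $\kappa\in(2/3,1)$. For $\varepsilon\le1/4$, part (b) says that restricting to polynomial time exactly doubles the error. By part (c), a gap that grows polynomially in $R$ remains at every polynomial rank. Part (d) shows that (b) needs some condition on $\kappa$.

**Theorem 4.4 (Estimating the probabilities).** Fix $M\ge2$ and $\varepsilon\in(0,1/2]$. For every $\kappa\in(0,1)$,
$$
\frac\varepsilon{16}\le\operatorname{Risk}^{\rm all}(\kappa)\le\varepsilon,\qquad
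\operatorname{Risk}^{\rm poly}(\kappa)\le\min\Big\{\frac1{16},\ \varepsilon M\Big\}.
$$
The last bound is achieved by (3) or (4). Under Assumption 4.1,
$$
\lim_{\kappa\uparrow1}\operatorname{Risk}^{\rm poly}(\kappa)\ge\min\Big\{\frac1{16},\ \frac{\varepsilon M}{32}\Big\}.
$$

The hard instances for these two theorems have indefinite $L$. The next theorem treats model (1) itself.

**Theorem 4.5 (Binary topics with positive weights).** Suppose Assumption 4.2 holds for $d=d(n)$. Let $\varepsilon_n\to0$ and $\mu=\lceil\log_2(8/\varepsilon_n)\rceil$, and suppose that $\mu\le d$ and $d\mu=o(\log^2n)$. Put
$$K_n=\exp\big(7\sqrt{d\mu}\big)=n^{o(1)}.$$
Then the minimax risk over $\mathcal B(K_n,\varepsilon_n)$ tends to zero, while every efficient estimator has worst-case risk at least $1/16-o(1)$.

Thus the model-free rule (4) is asymptotically minimax among efficient estimators on this class. For $d=\lceil(\log n)^{1+\nu}\rceil$ with $0<\nu<1$, and $\varepsilon_n=1/\log n$, the number of topics is $\exp\{(\log n)^{(1+\nu)/2+o(1)}\}$.

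## 5 Computation

Define
$$
\Gamma(g,z)=-\frac{1+g}2\,\mathbf 1\{z<1\}+\frac{1-g}2\,\mathbf 1\{z>-1\}.
$$
For $g=\pm1$ this is a subgradient of $z\mapsto(1-gz)_+$. It is affine in $g$, so $\Gamma(Y_{ij},z)$ is unbiased for $\Gamma(G_{ij},z)$. This is the label-noise correction of [21]. We read each entry of $X$ at most once, so that the estimates stay unbiased along the iteration.

Fix an integer $T\ge1$. Put $\lambda=R/\sqrt T$ and $Z_1=0$. For $t=1,\dots,T$, do the following.

- **Step 1.** Put each pair not used in an earlier round into $\Omega_t$, independently with probability $T^{-2}$.
- **Step 2.** Let $\widehat V_t$ be the symmetric matrix with entries $T^2\,\Gamma(Y_{ij},(Z_t)_{ij})$ on $\Omega_t$, and zeros elsewhere.
- **Step 3.** Let $Z_{t+1}$ be the Frobenius projection of $Z_t-\lambda\widehat V_t$ onto $\mathcal Z$.

Let $\bar Z=T^{-1}\sum_{t\le T}Z_t$, and let $\bar z_{ij}$ be $\bar Z_{ij}$ clipped to $[-1,1]$. Predict $+1$ with probability $(1+\bar z_{ij})/2$.

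The sets $\Omega_t$ do not depend on $X$ and are drawn first. If one of them contains the hidden pair, we simply predict $+1$.

**Proposition 5.1.** For every network in $\mathcal T(K,R,\varepsilon)$, this predictor satisfies
$$
\operatorname{Err}\le\frac{\varepsilon(1+R)}2+CR\Big(\frac1{\sqrt T}+\frac{T^2}{\Delta}\sqrt{\frac Kn}\Big).
$$

With $T=\lceil\log n\rceil$ and $K\le n^\kappa$, the remainder tends to zero. The procedure does not need to know $\varepsilon$. Step 3 and program (3) are convex problems, and solving them to inverse-polynomial accuracy changes the bounds by $o(1)$.

## 6 Discussion

Under the stated conjectures, the entrywise bound on the latent component governs how much harm ad-hoc links do to efficient procedures at high rank. It plays no such role for unrestricted procedures.

Three questions remain open. First, we do not determine $\operatorname{Err}^{\rm poly}(\kappa)$ between the ranges in Theorem 4.3(b) and (d). Second, the exact constant is proved only for two-level networks. For general logits, Theorem 4.4 leaves a constant factor. Third, for positive weights we prove total failure when there is no entrywise bound, but we do not locate the bound at which failure begins.

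## 7 Appendix

Section 7.1 collects standard tools. Sections 7.2 and 7.3 prove the upper bounds and the unrestricted rates. Sections 7.4 and 7.5 construct the hard networks, and Section 7.6 completes the proofs.

### 7.1 Preliminary

We use three known facts.

**(F1)** If $W$ is a symmetric $n\times n$ matrix with zero diagonal, whose entries above the diagonal are independent, centered and bounded by $b$, then $\mathbb E\|W\|_{op}\le Cb\sqrt n$ [22, Section 4.4].

**(F2)** Suppose each of $m$ random variables is an average of $\binom n2$ independent centered terms bounded by $b$. Then the expected maximum of their absolute values is at most $Cb\sqrt{\log(2m)}/n$. This follows from Hoeffding's inequality.

**(F3)** A list of $m\ge v$ real quadratic polynomials in $v$ variables has at most $(Cm/v)^v$ sign patterns in $\{-,0,+\}^m$ [23].

### 7.2 Unrestricted procedures

**Lemma 7.1.** Let $K\le n^\kappa$ with $\kappa<1$ fixed. There are an estimator with $\operatorname{Risk}\le\varepsilon+o(1)$ and, for two-level networks, a predictor with $\operatorname{Err}\le\varepsilon+o(1)$. Both bounds are uniform in $\varepsilon$ and need no entrywise bound. Conversely, $\operatorname{Err}^{\rm all}(\kappa)\ge\varepsilon$ and $\operatorname{Risk}^{\rm all}(\kappa)\ge\varepsilon/16$ for $\varepsilon\le1/2$.

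*Proof.* We count sign patterns as in [24]. Let $\mathcal N$ be the set of matrices $\lfloor2n\,\sigma(Z)\rfloor/(2n)$, computed entrywise, where $Z$ is symmetric of rank at most $K+1$. Write $Z=UV^T$. The rounded matrix is determined by the signs of the quadratics
$$(UV^T)_{ij}-\sigma^{-1}\big(l/(2n)\big),\qquad 1\le l<2n.$$
By (F3), $\log|\mathcal N|\le CnK\log n$. The same bound holds for the set $\mathcal S$ of sign matrices of such $Z$, with $\operatorname{sgn}0=1$.

*Estimation.* Let $\widehat P$ minimize $\operatorname{avg}(X-P')^2$ over $P'\in\mathcal N$, and let $P^\circ\in\mathcal N$ be the rounding of $\sigma(\Theta)$. Then
$$
\operatorname{avg}(\widehat P-P)^2\le\operatorname{avg}(P^\circ-P)^2+2\operatorname{avg}\big[(X-P)(\widehat P-P^\circ)\big].
$$
The first term is at most $\varepsilon+n^{-2}$. By (F2), the second has expectation at most $C\sqrt{K\log n/n}$.

*Prediction.* Put each pair into $\Omega$ independently with probability $\rho=1/\log n$. Choose $\widehat G\in\mathcal S$ to maximize $\rho^{-1}\operatorname{avg}(\mathbf 1_\Omega YG')$ over $G'\in\mathcal S$. This criterion has mean $\operatorname{avg}(GG')$. By (F2), its expected maximal deviation from the mean is $o(1)$.

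The matrix $\operatorname{sgn}L\in\mathcal S$ differs from $G$ on a fraction at most $\varepsilon$ of the pairs. So $\widehat G$ errs on an expected fraction at most $\varepsilon+o(1)$. Answering $+1$ when the hidden pair lies in $\Omega$ gives a valid predictor, at an extra cost of at most $\rho$.

*Lower bound for prediction.* Take $L=\beta\mathbf 1\mathbf 1^T$, and let $G_{ij}=-1$ independently with probability $\varepsilon'<\varepsilon$. The network belongs to the class with probability tending to one. Since $G_{ij}$ is independent of $X_{-ij}$, every predictor has average error at least $\varepsilon'$. Let $\varepsilon'\uparrow\varepsilon$.

*Lower bound for estimation.* Put
$$\theta=2^{-1/2},\qquad\beta_0=2\log(1+\sqrt2)<2,$$
so that $\sigma(\pm\beta_0)=(1\pm\theta)/2$. For numbers $u_{+1},u_{-1}$ and $g=\pm1$, let
$$
\Lambda(g)=\sum_{y=\pm1}\frac{1+\theta gy}2\Big(u_y-\frac{1+\theta g}2\Big)^2 .
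$$
This is the mean squared error of reporting $u_y$ when $2X_{ij}-1=y$ and $P_{ij}=\sigma(\beta_0g)$. For fixed $y$, the weights $(1+\theta gy)/2$ form a law on $g$ with variance $1-\theta^2$. Hence

$$
\frac{\Lambda(1)+\Lambda(-1)}2\ge\frac{\theta^2(1-\theta^2)}4=\frac1{16}. \tag{6}
$$

Now take $\Theta=0$, and let $S_{ij}=\pm\beta_0$ with independent fair signs on $\lfloor\varepsilon\binom n2\rfloor$ fixed pairs. Apply (6) to each of these pairs, conditionally on $X_{-ij}$ and the estimator's coins. This gives risk at least $\varepsilon/16-o(1)$. ∎

### 7.3 Efficient procedures

*Proof of Proposition 5.1.* Put $Z^*=L/\beta$. Since $\|Z^*\|_*\le\sqrt K\|Z^*\|_F$, we have $Z^*\in\mathcal Z$. Also $Z^*_{ij}=G_{ij}$ off the support of $S$, so
$$H(Z^*)\le\varepsilon(1+R)\,n(n-1).$$
We analyze the iteration run on the full matrix $X$. Treating the hidden pair separately adds at most $1/T$ to the error.

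Let $V_t$ have entries $\Gamma(G_{ij},(Z_t)_{ij})$ on the pairs unused before round $t$, and zeros elsewhere. Condition on the earlier rounds. The entries of $\widehat V_t-V_t$ above the diagonal are then independent, centered and bounded by $3T^2/\Delta$. By (F1),

$$
\mathbb E\|\widehat V_t-V_t\|_{op}\le CT^2\sqrt n/\Delta. \tag{7}
$$

Write $\delta_t=\|Z_t-Z^*\|_F^2$. The optimality condition for the projection gives
$$
\langle\widehat V_t,Z_{t+1}-Z^*\rangle\le\frac{\delta_t-\delta_{t+1}-\|Z_{t+1}-Z_t\|_F^2}{2\lambda}.
$$
Since $\|V_t\|_F\le n$, we also have
$$
\langle V_t,Z_t-Z_{t+1}\rangle\le\frac{\lambda n^2}2+\frac{\|Z_{t+1}-Z_t\|_F^2}{2\lambda}.
$$
Add these inequalities and use $\|Z_{t+1}-Z^*\|_*\le2Rn\sqrt K$. This yields

$$
\langle V_t,Z_t-Z^*\rangle\le\frac{\delta_t-\delta_{t+1}}{2\lambda}+\frac{\lambda n^2}2+2Rn\sqrt K\,\|\widehat V_t-V_t\|_{op}. \tag{8}
$$

By convexity, $H(Z_t)-H(Z^*)$ is at most the left side of (8) plus $2R$ for each ordered pair already used. The expected number of such pairs is at most $n^2/T$. Average over $t$, and use (7), $\delta_1\le R^2n^2$ and the convexity of $H$:
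$$
\mathbb EH(\bar Z)\le H(Z^*)+n^2\Big(\frac R{\sqrt T}+\frac{2R}T+\frac{CRT^2}\Delta\sqrt{\frac Kn}\Big).
$$
The randomized prediction at $ij$ is wrong with probability
$$\tfrac12(1-G_{ij}\bar z_{ij})\le\tfrac12(1-G_{ij}\bar Z_{ij})_+.$$
Dividing the bound on $\mathbb EH(\bar Z)$ by $2n(n-1)$ finishes the proof. ∎

**Lemma 7.2.** On $\mathcal C(K,M,\varepsilon)$ with $K\ge1$, the estimator (3) has risk at most $\varepsilon(M+1)/2+CM\sqrt{K/n}$.

*Proof.* Set the diagonals of $X$ and $P$ to zero. Up to a constant, the objective in (3) equals
$$\sum_{i\ne j}\operatorname{KL}\big(P_{ij}\,\|\,\sigma(Z_{ij})\big)-\langle X-P,Z\rangle,$$
where KL is the Bernoulli divergence. The true $\Theta$ is feasible. At $Z=\Theta$, the divergence vanishes off the support of $S$, and is at most $\log(1+e^M)\le M+1$ on it. Therefore
$$
\sum_{i\ne j}\operatorname{KL}(P_{ij}\|\widehat P_{ij})\le\varepsilon(M+1)\,n(n-1)+2Mn\sqrt{K+1}\,\|X-P\|_{op}.
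$$
Apply (F1) and Pinsker's inequality $\operatorname{KL}(p\|p')\ge2(p-p')^2$. ∎

### 7.4 Surrogates for parity

For $U\subseteq[k]$ and $z\in\mathbb F_2^k$, let $\chi_U(z)=(-1)^{\sum_{t\in U}z_t}$. A real function on $\mathbb F_2^k$ has degree at most $h$ if it is a linear combination of the $\chi_U$ with $|U|\le h$. A *surrogate with error $w$* is a random function $Q$ such that
$$\mathbb P\big(Q(z)\ne\chi_{[k]}(z)\big)\le w\quad\text{for every }z.$$

**Lemma 7.3.**

(i) Let $m\ge2$ and $k=2^m-1$. Let $w\in(0,1/2]$ be a multiple of $2^{-m}$. There is a surrogate with error $w$, degree at most $(k-1)/2$, and $|Q|\le1/w-1$.

(ii) For integers $J\ge1$ and $\mu\ge3$, there are $k\ge3$ and a surrogate with error $2^{2-\mu}$, degree less than $k/2^J$, and $|Q|\le2^{(2^J-1)\mu}$.

(iii) For integers $3\le\mu\le d$, there is a surrogate on $\mathbb F_2^d$ with error $2^{2-\mu}$, of the form $Q=\sum_c\pm\chi_{U_c}$, with $\sum_c4^{|U_c|}\le\exp(5\sqrt{d\mu})$.

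The sup norm in (i) cannot be improved. A function of degree less than $k$ is orthogonal to $\chi_{[k]}$, which forces $1-w\le w\sup|Q|$.

*Proof.* Give each coordinate $t$ a label $\xi_t\in\mathbb F_2^m$. Choose $W\subset\mathbb F_2^m$ of density $w$, and put $\psi=1-\mathbf 1_W/w$. Since $\psi$ has mean zero,
$$\psi(y)=\sum_{c\ne0}\widehat\psi(c)(-1)^{c\cdot y}.$$
For $U\subseteq[k]$, let $U(c)=\{t\in U:c\cdot\xi_t=0\}$. For every $\omega\in\mathbb F_2^m$,

$$
\chi_U(z)\,\psi\Big(\omega+\sum_{t\in U}z_t\xi_t\Big)=\sum_{c\ne0}\widehat\psi(c)(-1)^{c\cdot\omega}\chi_{U(c)}(z). \tag{9}
$$

Indeed, in the $c$-th term the variable $z_t$ appears in the exponent with coefficient $1+c\cdot\xi_t$. For uniform $\omega$ and any fixed $z$, the left side of (9) equals $\chi_U(z)$ with probability $1-w$.

(i) Use each nonzero vector of $\mathbb F_2^m$ once as a label. Let $Q$ be the function (9) with $U=[k]$ and uniform $\omega$. Every $U(c)$ has $2^{m-1}-1=(k-1)/2$ elements, and $|Q|\le\max\{1,1/w-1\}=1/w-1$.

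For (ii) and (iii), we iterate (9) with $W=\{0\}$, for which $\widehat\psi(c)=-1$ for all $c\ne0$. Start from $\chi_{[k]}$. Round $l=1,\dots,J$ uses dimension $m_l=2^{l-1}\mu-1$, labels $\xi_t^l\in\mathbb F_2^{m_l}$, and a fresh uniform $\omega_l$. In that round we replace every current character by the right side of (9).

Before round $l$ there are at most $2^{(2^{l-1}-1)\mu-(l-1)}$ terms. Each replacement changes the value at $z$ with probability $2^{-m_l}$. The total error is therefore at most
$$\sum_{l\ge1}2^{2-\mu-l}=2^{2-\mu}.$$
The result is $Q=\sum_c\pm\chi_{U_c}$, where $c=(c_1,\dots,c_J)$ ranges over tuples of nonzero vectors and
$$U_c=\{t:\ c_l\cdot\xi_t^l=0\text{ for all }l\}.$$
There are at most $2^{(2^J-1)\mu}$ terms, which bounds $|Q|$.

(ii) Take $k=\prod_l(2^{m_l}-1)$, and use each tuple of nonzero labels once. Then $|U_c|=\prod_l(2^{m_l-1}-1)<k/2^J$.

(iii) Take $k=d$, and choose $J\ge1$ with $\sqrt{d/\mu}<2^J\le2\sqrt{d/\mu}$. With independent uniform labels, each $t$ lies in a given $U_c$ independently with probability $2^{-J}$. Hence
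$$
\mathbb E\sum_c4^{|U_c|}\le2^{2^J\mu}(1+3\cdot2^{-J})^d\le\exp\big((2\log2+3)\sqrt{d\mu}\big).
$$
Fix labels for which the sum is at most its expectation. The error bound holds for every choice of labels. ∎

### 7.5 Parity networks

Split the first $n'\le n$ nodes into $B$ consecutive blocks $I_1,\dots,I_B$, whose sizes differ by at most one. Let $\mathcal H$ be the set of pairs $i<j\le n'$ that lie in different blocks. Draw $a_1,\dots,a_n$ as in Section 4, and draw independent uniform $s_1,\dots,s_n\in\mathbb F_2^N$. Put

$$
G_{ij}=(-1)^{a_i\cdot s_j}\ \text{ for }(i,j)\in\mathcal H,\qquad G_{ij}=1\ \text{ for all other }i<j. \tag{10}
$$

The *parity network* has link probability $p_+$ where $G_{ij}=1$, and $p_-$ elsewhere.

**Lemma 7.4.** Suppose the testing problem is hard for the law of the $a_i$, and $|\mathcal H|/\binom n2\to f>0$. Averaged over (10), every efficient predictor has error at least $f/2-o(1)$. If $p_\pm=\sigma(\pm\beta_0)$, every efficient estimator has average risk at least $f/16-o(1)$.

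*Proof.* Let $\phi_{ij}(X_{-ij})\in[-1,1]$ be efficiently computable, possibly with randomness. We claim that

$$
\frac1{|\mathcal H|}\sum_{(i,j)\in\mathcal H}\mathbb E\big[G_{ij}\,\phi_{ij}(X_{-ij})\big]\to0. \tag{11}
$$

Choose $\eta>0$ small enough that both numbers
$$r_\pm=\frac{p_++p_-}2\pm\frac{\Delta}{2(1-2\eta)}$$
lie in $[0,1]$. Given a testing instance $(a_l,b_l)_{l\le n}$, run the following test.

1. Pick $(i,j)\in\mathcal H$ uniformly.
2. For every $l$ with $(l,j)\in\mathcal H$, draw $X_{lj}$ with success probability $r_+$ if $b_l=0$, and $r_-$ if $b_l=1$.
3. Generate all other entries from (10), using fresh vectors $s_{j'}$ for $j'\ne j$. None of these entries involves $s_j$.
4. Accept with probability $\{1+(-1)^{b_i}\phi_{ij}(X_{-ij})\}/2$.

Under the null, $b_i$ is independent of $X_{-ij}$, so the test accepts with probability $1/2$.

Under the alternative, $X$ is a parity network with $s_j=s$. Moreover $(-1)^{b_i}=G_{ij}(-1)^{\zeta_i}$, and $\zeta_i$ is independent of $(G_{ij},X_{-ij})$. So the test accepts with probability $1/2$ plus $(1-2\eta)/2$ times the left side of (11). Rounding the real constants to $O(\log n)$ bits changes these probabilities by $o(1)$. Hardness now gives (11).

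Taking $\phi_{ij}=\widehat G_{ij}$ shows that a predictor errs on $\mathcal H$ with average probability $1/2-o(1)$.

For an estimator, we may clip its output to $[0,1]$. Let $u_{+1}$ and $u_{-1}$ be its outputs at $ij$ when $X_{ij}$ is set to $1$ and to $0$. These are efficient functions of $X_{-ij}$ and the coins. Given $G$, $X_{-ij}$ and the coins, the expected loss at $ij$ is
$$
\Lambda(G_{ij})=\frac{\Lambda(1)+\Lambda(-1)}2+G_{ij}\,\frac{\Lambda(1)-\Lambda(-1)}2 .
$$
The first term is at least $1/16$ by (6). The second averages to $o(1)$ over $\mathcal H$ by (11). ∎

**Lemma 7.5.** Grant Assumption 4.1. Suppose there is a surrogate on $\mathbb F_2^k$, $k\ge3$, with error $w$, degree at most $h\ge1$, and $|Q|\le R$, where $R\ge1$. Let $2h/k<\kappa<1$ and $f=\min\{1,\varepsilon/w\}$. Then
$$\operatorname{Err}^{\rm poly}(\kappa)\ge f/2.$$
If $M\ge R\beta_0$, then also $\operatorname{Risk}^{\rm poly}(\kappa)\ge f/16$.

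*Proof.* Choose $\gamma\in(2/k,\kappa/h)$. Take the parity network with weight-$k$ vectors $a_i$ and
$$N=\lceil n^\gamma\rceil,\qquad n'=\lfloor\sqrt f\,n\rfloor,\qquad B=\lceil\log n\rceil.$$
Then $|\mathcal H|\le f\binom n2$ and $|\mathcal H|/\binom n2\to f$. We show that, for large $n$, every realization of (10) belongs to $\mathcal T(n^\kappa,R,\varepsilon)$.

Let $z_{ij}\in\mathbb F_2^k$ list the coordinates of $s_j$ on the support of $a_i$, in increasing order. Then $G_{ij}=\chi_{[k]}(z_{ij})$ on $\mathcal H$. By averaging, some realization of $Q$ has $Q(z_{ij})\ne G_{ij}$ for at most $w|\mathcal H|\le\varepsilon\binom n2$ pairs of $\mathcal H$. Fix this realization.

Set $L_{ij}=L_{ji}=\beta Q(z_{ij})$ for $(i,j)\in\mathcal H$, and set all other entries of $L$ equal to $\beta$. Put $S=\beta G-L$ off the diagonal. Then $S$ is $\varepsilon$-sparse and $\|L\|_\infty\le R\beta$.

It remains to bound the rank. Row $i$ of the matrix $(\chi_U(z_{ij}))_{i,j\le n}$ is determined by $|U|$ positions in $[N]$. So this matrix has at most $N^{|U|}$ distinct rows, and $A=(Q(z_{ij})-1)_{i,j\le n}$ has rank at most $2^kN^h+1$.

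Let $A_b$ keep the entries of $A$ with row in $I_b$ and column in a later block, and be zero elsewhere. Then
$$L/\beta=\mathbf 1\mathbf 1^T+\sum_{b}(A_b+A_b^T).$$
Hence $\operatorname{rank}L\le1+2B(2^kN^h+1)$. This is at most $n^\kappa$ for large $n$, because $\gamma h<\kappa$.

A worst-case error is at least the average error, so Lemma 7.4 gives the first claim. For the second, take $\alpha=0$ and $\beta=\beta_0$. The same networks then lie in $\mathcal C(n^\kappa,M,\varepsilon)$. ∎

### 7.6 Proofs of the theorems

*Proof of Theorem 4.3.*

(a) Lemma 7.1 gives the unrestricted error. For the efficient bound, use Proposition 5.1 with $T=\lceil\log n\rceil$, or a fair coin if $\varepsilon(1+R)>1$.

(b) For $m\ge2$, put
$$w_m=2^{-m}\lceil2^m/(1+R)\rceil\in\big[1/(1+R),\ 1/2\big].$$
Lemma 7.3(i) gives a surrogate with $|Q|\le1/w_m-1\le R$ and $2h/k=1-1/(2^m-1)$. By Lemma 7.5,

$$
\operatorname{Err}^{\rm poly}(\kappa)\ge\tfrac12\min\{1,\varepsilon/w_m\}\qquad\text{whenever }\kappa>1-\frac1{2^m-1}. \tag{12}
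$$

As $m\to\infty$, we have $w_m\to1/(1+R)$. Together with (a), this gives the limit. If $R=2^m-1$, then $w_m=1/(1+R)$, and (12) already matches (a).

(c) Choose $J$ with $2/\kappa\le2^J<4/\kappa$, and put $\mu=\lfloor(\kappa/4)\log_2R\rfloor$. If $\mu\le2$, then $R^{\kappa/4}<8$, and the claim follows from $\operatorname{Err}^{\rm poly}\ge\operatorname{Err}^{\rm all}=\varepsilon$. Otherwise, Lemma 7.3(ii) gives a surrogate with
$$|Q|\le R,\qquad 2h/k<2^{1-J}\le\kappa,\qquad w=2^{2-\mu}\le8R^{-\kappa/4}.$$
Apply Lemma 7.5.

(d) We trade rank for spikiness, in the spirit of the polynomial method of [25]. Let $r$ be the least odd integer with $r\ge\pi R/2$. Then $r<\pi R/2+2<4R$. Define
$$
\tau(t)=\sin\Big(r\arcsin\big(t\sin\tfrac\pi{2r}\big)\Big),\qquad |t|\le R.
$$
This is well defined because $R\sin(\pi/(2r))\le1$. Since $r$ is odd, $\tau$ is an odd polynomial of degree $r$. It satisfies $|\tau|\le1$ on $[-R,R]$ and $\tau(\pm1)=\pm1$.

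Apply $\tau$ entrywise and put $L'=\beta\,\tau(L/\beta)$. This matrix has rank at most $rK^r$, satisfies $\|L'\|_\infty\le\beta$, and equals $\beta G$ on the pairs outside the support of $S$. So the same network lies in $\mathcal T(rn^{\kappa r},1,\varepsilon)$. As $\kappa r<1$, Proposition 5.1 gives error at most $\varepsilon+o(1)$. Part (a) gives the matching lower bound. ∎

*Proof of Theorem 4.4.* Lemma 7.1 gives the unrestricted bounds. Lemma 7.2 and rule (4) give the efficient upper bound.

For the lower bound, put $R=M/\beta_0\ge M/2\ge1$, and use the surrogates from (12) in Lemma 7.5. Letting $m\to\infty$ gives
$$
\lim_{\kappa\uparrow1}\operatorname{Risk}^{\rm poly}(\kappa)\ge\tfrac1{16}\min\{1,\varepsilon(1+R)\}\ge\min\Big\{\frac1{16},\frac{\varepsilon M}{32}\Big\}. \qquad ∎
$$

*Proof of Theorem 4.5.* The minimax risk tends to zero by Lemma 7.1.

For the lower bound, take the parity network with uniform $a_i\in\mathbb F_2^d$, $p_\pm=\sigma(\pm\beta_0)$, $n'=n$ and $B=\lceil2/\varepsilon_n\rceil$. Note that $B\le2^\mu=n^{o(1)}$. At most a fraction $1/B\le\varepsilon_n/2$ of the pairs lie within a block, so Lemma 7.4 applies with $f=1$. It remains to show that every realization lies in $\mathcal B(K_n,\varepsilon_n)$.

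Put $z_{ij}=(a_{it}s_{jt})_{t\le d}$. By Lemma 7.3(iii) and averaging, there is a realization of $Q$ with $Q(z_{ij})=G_{ij}$ on all but a fraction $2^{2-\mu}\le\varepsilon_n/2$ of $\mathcal H$. For bits $a$ and $s$,
$$(-1)^{as}=\tfrac12\big\{1+(-1)^a+(-1)^s-(-1)^a(-1)^s\big\}.$$
Expanding each character by this identity gives
$$
\beta_0Q(z_{ij})=\sum_{l=1}^{\ell}c_l\,x_l(i)\,y_l(j),\qquad c_l>0,\quad x_l(i),y_l(j)\in\{\pm1\},\quad \ell\le e^{5\sqrt{d\mu}}.
$$

For each pair of blocks $b<b'$, each $l\le\ell$ and each sign $v$, create a topic of weight $2c_l$ with member set
$$\{i\in I_b:x_l(i)=v\}\cup\{j\in I_{b'}:y_l(j)=v\}.$$
There are at most $B^2\ell\le4^\mu e^{5\sqrt{d\mu}}\le K_n$ topics, since $\mu\le d$. Take the intercept $\alpha=-\sum_lc_l$.

Nodes $i\in I_b$ and $j\in I_{b'}$ can share only topics indexed by $(b,b')$. Therefore
$$
\alpha+(F^TDF)_{ij}=\sum_lc_l\big(2\cdot\mathbf 1\{x_l(i)=y_l(j)\}-1\big)=\beta_0Q(z_{ij}).
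$$
Finally, put $S_{ij}=\beta_0G_{ij}-\alpha-(F^TDF)_{ij}$. This is nonzero only within blocks or where $Q(z_{ij})\ne G_{ij}$. Hence $S$ is $\varepsilon_n$-sparse, and the network lies in $\mathcal B(K_n,\varepsilon_n)$. ∎
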